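# Error Analysis of Second-Order Joint Independent Subspace Analysis Without an Identifiability Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lahat and Jutten derived the asymptotic mean square error (MSE) of joint independent subspace analysis (JISA) by second-order statistics (SOS), for a fixed identifiable model with invertible Gaussian Fisher information. We remove these conditions and let the model vary with the sample size $T$, at fixed dimensions. We assume three or more datasets (or two with one-dimensional sources), bounded conditioning, and uniformly integrable, nondegenerate fourth moments. The estimator is the global minimizer of the Gaussian contrast, with poor fits rejected. Its MSE tends to zero if and only if $T\gamma\to\infty$, where $\gamma$ is a separation gap. In that case the known formula holds up to $o(1/(T\gamma))$. In every case, we determine the subsequential limit laws of the estimator and the limits of its MSE. When the source covariances lie within $O(T^{-1/2})$ of one generic matrix and each source vector has large dimension, we obtain a closed form, under explicit conditions on the fourth moments. It shows that the estimator separates Laplace sources with identical covariances, with a relative error that vanishes as first $T$ and then the number of datasets grow. For two Gaussian components near a common generic covariance, the limit is the exact local minimax MSE among asymptotically decorrelating estimators.

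**Index Terms**—Joint blind source separation, independent vector analysis, independent subspace analysis, second-order methods, performance analysis, weak identification

## I. INTRODUCTION

This work concerns the accuracy of second-order source separation when the source covariances barely identify the sources, or do not identify them at all. The setting is JISA [1]. It combines independent subspace analysis, in which sources are multidimensional [2], with independent vector analysis (IVA), in which corresponding sources are dependent across datasets [3].

The main result of Lahat and Jutten [1, Sec. IV] is a small-error formula for the MSE of the Gaussian maximum likelihood (ML) separator. It depends on the source covariances only, whatever the source distribution, and it equals the Cramér-Rao lower bound (CRLB) for Gaussian data. It requires uniqueness and an invertible Fisher information matrix (FIM). The models that violate these conditions were later characterized through a coupled form of Schur's lemma [4], [5]. For IVA, identification conditions and bounds are given in [6], and the distribution-free character of the first-order error is studied in [7]. These analyses do not give the error at or near a singular model, where the CRLB diverges.

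More is known in neighbouring problems. Principal components at multiple or nearly multiple eigenvalues are treated in [8], [9]. Fourth-order cumulants are known to affect the asymptotics of canonical correlations [10]. For Gaussian sources whose variances change across environments, Bi et al. [11] prove a minimax lower bound at all parameter values, and match it up to constants above a separation threshold.

We extend the error analysis of [1] in three steps.

1. Theorem 1 covers every sequence of models that satisfies the assumptions of Sec. II, identifiable or not. It characterizes consistency, and gives the limit law and limit MSE along subsequences.
2. Theorem 2 treats nearly identical covariances, in the limit of large $T$ followed by large dimension. Under its conditions, the factor $1/(2\tau)$ given by [1] for a pair of components must be replaced by
$$\frac{\tau+(1+\kappa)d}{2(\tau+\kappa d)^2}.$$
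Here $\tau$ is a squared distance between the two covariances, multiplied by $T$, and $\kappa$ is an excess kurtosis. The integer $d$ is a dimension, equal to $K(K-1)/2$ for IVA with $K$ datasets. For fixed $\kappa>0$, this factor is of order $1/d$ even when $\tau=0$.
3. Theorem 3 shows, for two Gaussian components with nearly identical covariances, that the new limit replaces the CRLB as the optimal MSE among asymptotically decorrelating estimators.

To our knowledge these results are new, also for IVA with $K\ge3$. Several tools are borrowed. The relative perturbation is that of [1]. Describing block decompositions by a commutant algebra follows [5], [12]. Local limits expressed as Gaussian projection problems go back to Chernoff [13], and the use of drifting subsequences follows work on weak identification [14]. The averaging in Appendix B is modelled on the correction of approximate group representations [15].

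As in [1], all quantities are real and $\dagger$ denotes transpose. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $[X,Y]=XY-YX$, and $\epsilon=T^{-1/2}$. The orthogonal projection on a subspace $\mathcal V$ is $\Pi_{\mathcal V}$, and $\Rightarrow$ denotes convergence in law. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the dimensions and on the bounds in the assumptions, unless stated otherwise.

Sec. II states the model and Sec. III the estimator. Sec. IV contains the error analysis, Sec. V its closed forms, and Sec. VI a discussion. Technical proofs are in the appendices.

## II. JISA: MODEL AND PROBLEM FORMULATION

We observe $x^{[k]}(t)=A^{[k]}s^{[k]}(t)\in\mathbb R^M$ for $k=1,\dots,K$ and $t=1,\dots,T$. Each $s^{[k]}$ is partitioned into $N\ge2$ parts of sizes $m_1,\dots,m_N$. Let $L=KM$, and let $\mathcal D$ be the algebra of block-diagonal $L\times L$ matrices with $K$ blocks of size $M$. Stacking the datasets gives
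$$x(t)=As(t),\qquad A\in\mathcal D .$$
The vector $s_i\in\mathbb R^{Km_i}$ collects the $i$th parts of all datasets. It has covariance $S_i$, and $E_i\in\mathcal D$ is the coordinate projector on its entries. The components to be recovered are $x_i=AE_is$. Put $S=\operatorname{Cov}(s)$, $z_i=S_i^{-1/2}s_i$ and $z=S^{-1/2}s$.

The dimensions are fixed. The matrices $A,S$ and the law of $z$ may depend on $T$, subject to the following assumptions.

- **(A1)** Either $K\ge3$, or $K=2$ and all $m_i=1$.
- **(A2)** $A$, $A^{-1}$, $S$ and $S^{-1}$ are bounded.
- **(A3)** The samples are i.i.d. with zero mean, and $z_1,\dots,z_N$ are independent. The variables $\|z\|^4$ are uniformly integrable. For some $c_0>0$, $\operatorname{Var}(z_i^\dagger Bz_i)\ge c_0\|B\|^2$ for all $i$ and all symmetric $B$.

The moment conditions in (A3) hold for any fixed law with a density and finite fourth moments. Assumption (A1) excludes only $K=2$ with some $m_i>1$. There, every grouping of the canonical pairs fits the data perfectly, so the ML separator is never unique.

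A positive definite matrix is *normalized* if its $K$ diagonal $M\times M$ blocks equal $I$. We can normalize $S$ by absorbing a factor into $A$. This preserves the components and the assumptions.

The sample covariance of the sources is
$$\bar S=S^{1/2}(I+\epsilon G_T)S^{1/2},\qquad G_T=\epsilon\sum_t\big(z(t)z(t)^\dagger-I\big). \tag{1}$$
Consider the entries of $G_T$ on and above the diagonal. Those that link two different components have unit variance and are uncorrelated with all the others. Along any subsequence on which the fourth moments of $z$ converge, the Lindeberg theorem gives $G_T\Rightarrow G$. By (A3), $G$ is a nondegenerate Gaussian vector in the space of symmetric matrices. Its second moments are the limits of those of $G_T$, so $\|G_T\|^2$ is uniformly integrable.

## III. COMPONENT SEPARATION USING SOS

### A. Contrast Function

A *separator* is a tuple $P=(P_1,\dots,P_N)$ with $P_i=gE_ig^{-1}$ for some invertible $g\in\mathcal D$. These are the oblique projections of [1]. A *relabelling* $\pi$ permutes components of equal dimension. The contrast [1, eq. (12)] can be written as
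$$C(P;X)=\tfrac12\log\det\Big(\sum_iP_iXP_i^\dagger\Big)-\tfrac12\log\det X. \tag{2}$$
It satisfies $C(gPg^{-1};gXg^\dagger)=C(P;X)$ for every invertible $g$.

Let $\bar X$ be the sample covariance of $x$. The estimator $\hat P$ is any measurable global minimizer of $C(\cdot\,;\bar X)$. If $\bar X$ is singular or the infimum exceeds $1$, we reject the fit and set $\hat P=0$. Rejection has vanishing probability, and serves only to control expectations. We work with $\hat Q=A^{-1}\hat PA$, which minimizes $C(\cdot\,;\bar S)$.

### B. Figure of Merit: Mean Square Error

We sum the errors [1, eq. (20)] over components and datasets:
$$\ell=\min_\pi\sum_i\frac1T\sum_t\|\hat P_{\pi(i)}x(t)-x_i(t)\|^2=\min_\pi\sum_i\|A(\hat Q_{\pi(i)}-E_i)\bar S^{1/2}\|^2,$$
and put $\mathrm{MSE}=\mathbb E\,\ell$. We also use the distance $\rho(P)$ defined by $\rho(P)^2=\min_\pi\sum_i\|P_{\pi(i)}-E_i\|^2$.

## IV. ERROR ANALYSIS

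### A. Expansion of the Contrast

For $R\succ0$, $Z\in\mathcal D$ and a separator $Q$, define
$$V_R(Z)=R^{-1/2}(ZR+RZ^\dagger)R^{-1/2},\qquad \operatorname{off}_QY=Y-\sum_iQ_iYQ_i .$$
By the inverse function theorem, each separator near $Q$ has the form $e^{-Z}Qe^Z$ with $Z=\operatorname{off}_QZ\in\mathcal D$ small. Moreover, $e^{-Z}Q_ie^Z=Q_i+[Q_i,Z]+O(\|Z\|^2)$. The next lemma is proved in Appendix A.

**Lemma 1.** *(i) $C(P;X)\ge0$, with equality if and only if $P_iX=XP_i^\dagger$ for all $i$. If $C(P;X)\le1$, then $\tilde P_i=X^{-1/2}P_iX^{1/2}$ satisfies*
$$\|\tilde P_i\|\lesssim1,\qquad \sum_i\|\tilde P_i-\tilde P_i^\dagger\|^2\lesssim C(P;X).$$
*(ii) Let $R^{\pm1}$ be bounded, and let the $Q_i$ be symmetric and commute with $R$. For small symmetric $Y$ and small $Z\in\mathcal D$, with $V=V_R(Z)$,*
$$4C\big(e^{-Z}Qe^Z;R^{1/2}(I+Y)R^{1/2}\big)=\|\operatorname{off}_Q(Y+V)\|^2+O\big((\|Y\|+\|Z\|)(\|Y\|+\|V\|)^2\big). \tag{3}$$

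We call $P$ *exact* for $X$ if $C(P;X)=0$. Part (i) shows that $\{P:C(P;X)\le1\}$ is compact, so the estimator is well defined. In part (ii), the remainder is quadratic in $V$ rather than in $Z$. This keeps the expansion useful when $V_R$ is nearly singular.

### B. Separation Gap and the Regular Formula

For $Z=\operatorname{off}_EZ\in\mathcal D$, with blocks $Z_{ij}$ indexed by components,
$$\tfrac12\|V_S(Z)\|^2=\sum_{i<j}\Big(\operatorname{tr}(S_i^{-1}Z_{ij}S_jZ_{ij}^\dagger)+\operatorname{tr}(S_j^{-1}Z_{ji}S_iZ_{ji}^\dagger)+2\operatorname{tr}(Z_{ij}Z_{ji})\Big).$$
The matrix $\mathcal H$ of this quadratic form is the direct sum over pairs of the matrices [1, eq. (33)]. When it is invertible, the formula [1, eq. (39)], summed over components and datasets, reads
$$\Psi_0=\mathbb E\sum_i\|A[E_i,Z]S^{1/2}\|^2,\qquad Z\sim N(0,\mathcal H^{-1}/T). \tag{4}$$

For normalized $S$, define the *separation gap*
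$$\gamma=\inf_{P:\ \rho(P)>0}\ \frac{\sum_i\|P_iS-SP_i^\dagger\|^2}{\rho(P)^2}. \tag{5}$$
Since $E_iS=SE_i$, we have $\gamma\lesssim1$. For $P=e^{-tZ}Ee^{tZ}$, the $i$th matrix in the numerator is $t[E_i,ZS+SZ^\dagger]+O(t^2)$. Letting $t\to0$ gives
$$\|V_S(Z)\|^2\gtrsim\gamma\|Z\|^2\qquad(Z=\operatorname{off}_EZ\in\mathcal D). \tag{6}$$

### C. The Limit Problem

For normalized $R$, let
$$\mathcal A(R)=\{Z\in\mathcal D:[Z,R]=0\},$$
and let $\mathcal N(R)$ be the orthogonal complement of $V_R(\mathcal D)$ among symmetric matrices. Thus $\mathcal N(R)$ consists of the perturbations that no small change of mixing can produce.

**Definition.** A sequence of models has a *centre* if there are normalized matrices $R_T$ and orthogonal matrices $U_T\in\mathcal D$, with $U_T\to I$, such that:

1. $\mathcal A(R_T)=\mathcal A$ does not depend on $T$ and contains every $E_i$.
2. $\sqrt T\,\|[Z,R_T]\|\to\infty$ uniformly over unit $Z\in\mathcal D$ orthogonal to $\mathcal A$.
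3. $U_T^\dagger SU_T=R_T^{1/2}(I+\epsilon\Delta_T)R_T^{1/2}$, with $\Delta_T\to\Delta$.
4. $A\to A_\infty$, $S\to S_\infty$, $\mathcal N(R_T)\to\mathcal N$, and the fourth moments of $z$ converge.

For a fixed normalized model, take $R_T=S$, $U_T=I$ and $\Delta=0$. A general sequence can approach singularity at several different rates. The next lemma, proved in Appendix B, shows that centres exist nonetheless.

**Lemma 2.** *If $S$ is normalized, every subsequence has a further subsequence with a centre. Its algebra $\mathcal A$ contains every limit point of every bounded sequence $Z_T\in\mathcal D$ with $[Z_T,S]=O(\epsilon)$.*

Given a centre, let $\mathcal Q$ be the compact set of separators whose members are symmetric elements of $\mathcal A$. Define
$$Q^*=\arg\min_{Q\in\mathcal Q}\|\operatorname{off}_Q\Pi_{\mathcal N}(\Delta+G)\|^2, \tag{7}$$
$$\Psi=\mathbb E\min_\pi\sum_i\|A_\infty(Q^*_{\pi(i)}-E_i)S_\infty^{1/2}\|^2. \tag{8}$$
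These definitions are justified by the following lemma, proved in Appendix C.

**Lemma 3.** *Assume (A1). Up to relabelling, the function $Q\mapsto\|\operatorname{off}_QY\|^2$ has a unique minimizer on $\mathcal Q$ for almost every $Y\in\mathcal N$. Every $Q\in\mathcal Q$ is the unique minimizer for some $Y\in\mathcal N$.*

### D. Main Result

**Theorem 1.** *Assume (A1)–(A3), with $S$ normalized.*

*(a) $\mathrm{MSE}\lesssim1/(T\gamma)$. If $T\gamma\to\infty$, then $\mathrm{MSE}=\Psi_0+o(1/(T\gamma))$.*

*(b) Every subsequence has a further subsequence with a centre. Along any sequence with a centre, whether or not $S$ is normalized, $\hat Q\Rightarrow Q^*$ up to relabelling, and $\mathrm{MSE}\to\Psi$.*

*(c) $\mathrm{MSE}\to0$ if and only if $T\gamma\to\infty$.*

For a fixed model, $\gamma>0$ exactly when $E$ is the only exact separator of $S$ up to relabelling (see step 4 below). Part (a) then gives the formula of [1] with remainder $o(1/T)$, under finite fourth moments. Part (b) is new in the cases where $T\gamma$ stays bounded. It shows how fourth moments enter the leading term, through the diagonal blocks of $G$.

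### E. Proof of Theorem 1

*1) Bounds on the loss.* If the fit is accepted, Lemma 1(i) gives $\|\hat Q_i\bar S^{1/2}\|\lesssim\|\bar S^{1/2}\|$. Hence, in all cases,
$$\ell\lesssim1+\epsilon\|G_T\|. \tag{9}$$
Suppose that $\epsilon\|G_T\|$ is below a small constant. By (3), the infimum of the contrast is at most $C(E;\bar S)\lesssim\epsilon^2\|G_T\|^2$, so the fit is accepted. By Lemma 1(i), $\hat Q$ is bounded and
$$\sum_i\|\hat Q_iS-S\hat Q_i^\dagger\|^2\lesssim\epsilon^2\|G_T\|^2. \tag{10}$$
Therefore $\ell\lesssim\rho(\hat Q)^2\lesssim\|G_T\|^2/(T\gamma)$.

If $\epsilon\|G_T\|$ exceeds that constant, the same bound on $\ell$ follows from (9) and $\gamma\lesssim1$. Thus $T\gamma\ell\lesssim\|G_T\|^2$. This proves the first claim of (a), and shows that $T\gamma\ell$ is uniformly integrable.

*2) The regular regime.* Let $T\gamma\to\infty$. By (10), $\rho(\hat Q)\to0$ in probability. After relabelling, $\hat Q=e^{-\hat Z}Ee^{\hat Z}$, with $\hat Z=\operatorname{off}_E\hat Z=o_P(1)$.

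Let $Z^*$ minimize $\|\epsilon\operatorname{off}_EG_T+V_S(Z)\|^2$ over $Z=\operatorname{off}_EZ\in\mathcal D$. This is a least-squares problem with white noise. Hence $Z^*$ has mean zero and covariance exactly $\mathcal H^{-1}/T$. By (6), $\|Z^*\|\lesssim\|G_T\|(T\gamma)^{-1/2}$.

Apply (3) with $R=S$ and $Q=E$. Comparing $\hat Z$ with $Z=0$ gives $V_S(\hat Z)=O_P(\epsilon)$. Comparing it with $Z^*$, and using Pythagoras' theorem, gives $\|V_S(\hat Z-Z^*)\|^2=o_P(\epsilon^2)$. By (6), $\hat Z-Z^*=o_P((T\gamma)^{-1/2})$. Consequently,
$$\ell=\sum_i\|A[E_i,Z^*]S^{1/2}\|^2+o_P(1/(T\gamma)).$$
Both $\ell$ and the sum are uniformly integrable after multiplication by $T\gamma$. Taking expectations proves (a).

*3) The general limit.* The first claim of (b) is Lemma 2. Given a centre, write
$$U_T^\dagger\bar SU_T=R_T^{1/2}(I+\epsilon Y_T)R_T^{1/2}.$$
By (1), $Y_T\Rightarrow\Delta+G$. Consider any deterministic sequence $Y_T\to Y$, and corresponding minimizers $P^T$ of the contrast. We show that every limit point of $P^T$ minimizes $\|\operatorname{off}_Q\Pi_{\mathcal N}Y\|^2$ over $Q\in\mathcal Q$. Write $C_T$ for the minimal contrast, $V_T=V_{R_T}$ and $\mathcal N_T=\mathcal N(R_T)$.

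For an upper bound, fix $Q\in\mathcal Q$. The diagonal blocks of $ZR_T+R_TZ^\dagger$ are those of $Z+Z^\dagger$. Therefore
$$\|V_T(Z)\|\gtrsim\|Z+Z^\dagger\|+\|[Z-Z^\dagger,R_T]\|.$$
The kernel of $V_T$ thus consists of the skew-symmetric elements of $\mathcal A$. By condition 2, its nonzero singular values are $\gg\epsilon$. So there are $Z_T\to0$ with $V_T(Z_T)=-\epsilon(Y_T-\Pi_{\mathcal N_T}Y_T)$. Inserting them in (3) gives
$$\limsup 4TC_T\le\|\operatorname{off}_Q\Pi_{\mathcal N}Y\|^2. \tag{11}$$

In particular, $C_T=O(\epsilon^2)$. By Lemma 1(i), $P^T$ is bounded and $P_i^TR_T-R_T(P_i^T)^\dagger=O(\epsilon)$. The diagonal blocks show that $P_i^T$ is symmetric up to $O(\epsilon)$, so $[P_i^T,R_T]=O(\epsilon)$. By condition 2, every limit point $Q'$ belongs to $\mathcal Q$.

Along a subsequence converging to $Q'$, write $P^T=e^{-Z}Q'e^Z$ with $Z=\operatorname{off}_{Q'}Z\to0$. Each $Q'_i$ commutes with $R_T$, so $\operatorname{off}_{Q'}\circ V_T=V_T\circ\operatorname{off}_{Q'}$. The orthogonal projection $\operatorname{off}_{Q'}$ therefore commutes with $\Pi_{\mathcal N_T}$. Equation (3) first gives $V_T(Z)=O(\epsilon)$, and then
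$$4TC_T=\|\operatorname{off}_{Q'}Y_T+\sqrt T\,V_T(Z)\|^2+o(1)\ge\|\operatorname{off}_{Q'}\Pi_{\mathcal N_T}Y_T\|^2+o(1).$$
Comparison with (11) shows that $Q'$ is a minimizer.

The variable $\Pi_{\mathcal N}(\Delta+G)$ has a density on $\mathcal N$. By Lemma 3, $Q^*$ is almost surely unique up to relabelling. The extended continuous mapping theorem and $U_T\to I$ give $\hat Q\Rightarrow Q^*$. By (9), $\ell$ is uniformly integrable, so $\mathrm{MSE}\to\Psi$.

*4) The consistency criterion.* Sufficiency in (c) follows from (a). For necessity, pass to a subsequence with $T\gamma$ bounded and with the centre of Lemma 2.

By (5), there are separators $P^T$ with $\rho_T=\rho(P^T)>0$ and $P_i^TS-S(P_i^T)^\dagger=O(\epsilon\rho_T)$. Label them optimally, and pass to a subsequence on which $(P^T-E)/\rho_T\to D\ne0$ and $\rho_T$ converges in $[0,\infty]$. Inspecting diagonal blocks as in step 3 shows that each $D_i$ is symmetric. Lemma 2 then gives $D_i\in\mathcal A$. There are three cases.

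- If $\rho_T\to\infty$, idempotence gives $D_i^2=0$. Then $D=0$, which is impossible.
- If $\rho_T\to\rho_\infty\in(0,\infty)$, then $Q=E+\rho_\infty D$ lies in $\mathcal Q$, and $\rho(Q)>0$.
- If $\rho_T\to0$, then $D_i=[E_i,Z]$ for some $Z=\operatorname{off}_EZ\ne0$. Here $Z=\sum_iE_iD_i\in\mathcal A$, and symmetry of the $D_i$ forces $Z^\dagger=-Z$. For small $t\neq0$, $Q=e^{-tZ}Ee^{tZ}$ lies in $\mathcal Q$, and $\rho(Q)>0$.

So $\mathcal Q$ contains some $Q$ with $\rho(Q)>0$. By Lemma 3, it is the unique minimizer for some $Y\in\mathcal N$. By compactness, the minimizers for nearby $Y$ are close to $Q$. Since $\Pi_{\mathcal N}(\Delta+G)$ has full support, $\Psi>0$. ∎

## V. CLOSED-FORM EXPRESSIONS

### A. Components With Nearly Identical Covariances

Assume (A1)–(A3), with $A$ and the laws of the $z_i$ fixed. Let all $m_i=m$, put $n=Km$, and take
$$S_i=S_\circ^{1/2}(I+\epsilon\Delta_i)S_\circ^{1/2}. \tag{12}$$
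Here $S_\circ$ is a normalized $n\times n$ covariance. Let $\mathcal D_\circ$ be the block-diagonal matrices with $K$ blocks of size $m$. We assume that the only elements of $\mathcal D_\circ$ that commute with $S_\circ$ are multiples of $I$. This holds for generic $S_\circ$, by the example in Appendix C.

Order the coordinates by component. Then $R=I_N\otimes S_\circ$ gives a centre, with $\mathcal A=\mathbb R^{N\times N}\otimes I_n$. The elements of $\mathcal Q$ are $Q_i=u_iu_i^\dagger\otimes I_n$, where $u=[u_1,\dots,u_N]$ is orthogonal.

The map $V_{S_\circ}$ is injective on $\mathcal D_\circ$. Hence $\mathcal N(S_\circ)$ has dimension
$$d=\frac{n(n+1)}2-Km^2=\frac{Km\,((K-2)m+1)}2 .$$
Fix an orthonormal basis $B_1,\dots,B_d$ of this space. Each $B_a$ is traceless, because $I=V_{S_\circ}(I/2)$. Define
$$\mu_i=(\langle B_a,\Delta_i\rangle)_{a\le d},\qquad \Lambda_i=\operatorname{Cov}\big((z_i^\dagger B_az_i)_{a\le d}\big).$$

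The space $\mathcal N$ is the orthogonal sum of $\mathrm{Sym}_N\otimes\mathcal N(S_\circ)$ and a subspace of $\mathrm{Skew}_N\otimes\mathrm{Skew}_n$. Every $\operatorname{off}_Q$ fixes the second summand. Thus (7) amounts to maximizing
$$F(u)=\frac1d\sum_{a=1}^d\sum_{i=1}^N(u_i^\dagger Y_au_i)^2. \tag{13}$$
The $Y_a$ are symmetric $N\times N$ matrices. The vectors $y_{ij}=((Y_a)_{ij})_{a\le d}$, $i\le j$, are independent, with
$$y_{ii}\sim N(\mu_i,\Lambda_i),\qquad y_{ij}\sim N(0,I_d)\quad(i<j).$$
This is the orthogonal joint diagonalization criterion of [16], applied to $d$ Gaussian matrices.

### B. Closed-Form Expression for the MSE

Put
$$\tau_{ij}=\tfrac14\|\mu_i-\mu_j\|^2,\qquad \kappa_i=\frac{\operatorname{tr}\Lambda_i}{2d}-1,\qquad \kappa_{ij}=\frac{\kappa_i+\kappa_j}2 .$$
Let $p_i=\lim_T\mathbb E\|x_i\|^2$ be the power of the $i$th component, and let $p=\sum_ip_i$. If all $\tau_{ij}>0$, the formula of [1] gives (Appendix D)
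$$\Psi_0\to\sum_{i<j}\frac{p_i+p_j}{2\tau_{ij}}. \tag{14}$$
The actual limit of the MSE is different.

**Theorem 2.** *In the setting of Sec. V-A, suppose that the condition number of $A$ and the operator norms of the $\Lambda_i$ are at most $c$. Suppose also that $d/c\le\tau_{ij}+\kappa_{ij}d\le cd$ for all $i<j$. Then*
$$\lim_{T\to\infty}\mathrm{MSE}=\big(1+O(d^{-1/2})\big)\sum_{i<j}(p_i+p_j)\,\frac{\tau_{ij}+(1+\kappa_{ij})d}{2(\tau_{ij}+\kappa_{ij}d)^2}, \tag{15}$$
*where the implied constant depends only on $N$ and $c$.*

The proof is in Appendix D. For Gaussian sources, $\Lambda_i=2I$ and $\kappa_i=0$. Each term of (14) is then too small by the factor $1+d/\tau_{ij}$.

Now let $z_i=\sqrt{\xi_i}\,g_i$, where $g_i$ is standard Gaussian and $\xi_i>0$ is an independent scale with mean one. Since the $B_a$ are traceless, $\Lambda_i=2\,\mathbb E\xi_i^2\,I$ and $\kappa_i=\operatorname{Var}\xi_i$. An exponential scale gives the multivariate Laplace law called Type I in [17], with $\kappa_i=1$.

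**Corollary.** *In the setting of Sec. V-A, let all sources have this Laplace law and the same covariance $S_\circ$. Let $A$ have condition number at most $c$. Then*
$$\lim_{T\to\infty}\frac{\mathrm{MSE}}{p}=\frac{N-1}{d}\big(1+O(d^{-1/2})\big).$$

In this model $\mathcal H$ is singular, and the population covariance is unchanged by any rotation of the components. The estimator sees only the sample covariance. Its relative error nevertheless vanishes as $d$ grows, at rate $K^{-2}$ in IVA.

The reason is that positive kurtosis inflates the fluctuations of the sample covariance within a component, but not between components. The contrast selects the rotation with the smallest fluctuations between components. It has $d$ coordinates with which to detect the difference.

### C. CRLB and Minimal MSE

Let $N=2$ and $d\geq 1$ be arbitrary. Put $a=(y_{11}-y_{22})/2$ and $b=y_{12}$, and let $\psi\in(-\pi,\pi]$ be the argument of $w=\sum_{j=1}^d(a_j+\mathrm ib_j)^2$. Let $u_\theta$ be the rotation by $\theta$. As for the Jacobi angles of [16], $F(u_\theta)$ is an increasing affine function of
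$$\|a\cos2\theta+b\sin2\theta\|^2=\tfrac12(\|a\|^2+\|b\|^2)+\tfrac12|w|\cos(4\theta-\psi). \tag{16}$$
The maximizer is $\theta=\psi/4$. For both components, $(Q_i-E_i)^2=\sin^2\theta\,I$, and $Q_i-E_i$ commutes with $R$. The loss is therefore $2p\sin^2\theta$, which gives the exact expression
$$\Psi=p\;\mathbb E\big[1-\cos(\psi/2)\big]. \tag{17}$$
For Gaussian sources, $a\sim N((\mu_1-\mu_2)/2,I_d)$. Then (17) depends only on $p$, $d$ and $\tau=\tau_{12}$, and we denote it by $\Psi(\tau)$. In particular, $\Psi(0)=(1-2/\pi)p$.

Fix $\tau\ge0$. Consider the Gaussian models (12) with mixing matrix $A(u_\theta\otimes I_n)$ and $\Delta_1=-\Delta_2=\sum_a\mu_aB_a$, indexed by $\theta\in[0,\pi)$ and $\mu\in\mathbb R^d$ with $\|\mu\|^2=\tau$. Call a sequence of estimated separators $\check P$ *asymptotically decorrelating* if $C(\check P;\bar X)\to0$ in probability under these models.

**Theorem 3.** *Every asymptotically decorrelating sequence satisfies*
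$$\liminf_{T\to\infty}\ \sup_{\theta,\mu}\ \mathrm{MSE}(\check P)\ge\Psi(\tau),$$
*even if it is allowed to use $A$, $S_\circ$ and $\tau$. For the estimator of Sec. III, the supremum converges to $\Psi(\tau)$, for every $\tau$.*

The proof is in Appendix E.

## VI. DISCUSSION

The formula of [1] is distribution-free because, in the regular regime, only correlations between components affect the error at first order. When $T\gamma$ is bounded, fluctuations within components matter at the same order. Theorems 1 and 2 quantify their effect. In particular, failure of second-order identifiability does not by itself imply that a second-order method separates poorly.

The results have the following limits. They concern the global minimizer, and do not assert that the algorithm of [1] finds it. Part (a) of Theorem 1 does not establish the finer $O(T^{-3/2})$ remainder stated in [1]. In Theorem 2, $T$ tends to infinity before $d$, and no joint rate is claimed. Optimality is proved only for the two-component Gaussian family and the estimator class of Theorem 3.

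## APPENDIX A
## PROOF OF LEMMA 1

(i) By invariance, take $X=I$ and replace $P$ by $\tilde P$. Let the rows of $W_i$ be an orthonormal basis of the row space of $P_i$, and stack the $W_i$ into $W$. Then $P_i=W^{-1}F_iW$, where $F_i$ selects the $i$th block of rows.

The matrix $\Sigma=WW^\dagger$ has identity diagonal blocks, and $\sum_iP_iP_i^\dagger=W^{-1}W^{-\dagger}$. In terms of the eigenvalues $\lambda$ of $\Sigma$,
$$C=-\tfrac12\log\det\Sigma=\tfrac12\sum_\lambda(\lambda-1-\log\lambda).$$
If $C\le1$, these eigenvalues lie in a fixed compact subset of $(0,\infty)$. Hence $W^{\pm1}$ are bounded and $\|\Sigma-I\|^2\asymp C$. All claims now follow from
$$P_i-P_i^\dagger=W^{-1}[F_i,\Sigma]W^{-\dagger}.$$

(ii) Put $\tilde Z=R^{-1/2}ZR^{1/2}$, so that $V=\tilde Z+\tilde Z^\dagger$. By invariance, the contrast equals $C(Q;I+D)$, where $I+D=e^{\tilde Z}(I+Y)e^{\tilde Z^\dagger}$. The identity
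$$e^{\tilde Z}e^{\tilde Z^\dagger}-I=\int_0^1e^{t\tilde Z}Ve^{t\tilde Z^\dagger}\,dt$$
gives $D=Y+V+O(\|Z\|(\|Y\|+\|V\|))$. Expanding both log-determinants in (2) gives $4C(Q;I+D)=\|\operatorname{off}_QD\|^2+O(\|D\|^3)$. Since $\|V\|\lesssim\|Z\|$, (3) follows. ∎

## APPENDIX B
## EXISTENCE OF CENTRES: PROOF OF LEMMA 2

*The algebra.* Define $\partial Z=[Z,S]$ on $\mathcal D$. This map satisfies
$$\partial(ZZ')=(\partial Z)Z'+Z\,\partial Z',\qquad \partial(Z^\dagger)=-(\partial Z)^\dagger.$$
Pass to a subsequence on which the $q$ smallest singular values of $\partial$ are $O(\epsilon)$ and all others are $\gg\epsilon$. We may also assume that the span $\mathcal W_T$ of the first $q$ right singular vectors converges to a subspace $\mathcal A$. For large $T$, $\mathcal W_T$ is closed under transposition.

If $Z_T$ is bounded and $\partial Z_T=O(\epsilon)$, its distance from $\mathcal W_T$ tends to zero. So its limit points lie in $\mathcal A$. Conversely, for $Z\in\mathcal A$, the matrix $\phi(Z)=\Pi_{\mathcal W_T}Z$ satisfies
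$$\phi(Z)\to Z,\qquad\partial\phi(Z)=O(\epsilon),\qquad\phi(Z^\dagger)=\phi(Z)^\dagger.$$
By the product rule, $\mathcal A$ is an algebra. It is closed under transposition and contains $I$ and all $E_i$.

Let $\Gamma$ be the compact group of orthogonal matrices in $\mathcal A$. It spans $\mathcal A$: symmetric elements are combinations of reflections, and skew elements are derivatives of curves in $\Gamma$. Integrals below use the Haar probability measure on $\Gamma$.

*Alignment.* Choose an orthogonal $U_T\in\mathcal D$ that minimizes $\int\|\phi(g)-UgU^\dagger\|^2dg$. The value at $U=I$ tends to zero. Along a subsequence, $U_T$ therefore converges to some $U_\infty$ that commutes with $\Gamma$. Replacing $U_T$ by $U_TU_\infty^\dagger$, we obtain minimizers with $U_T\to I$.

Now replace $S$ by $U_T^\dagger SU_T$ and $\phi$ by $U_T^\dagger\phi U_T$, and redefine $\partial$ accordingly. Stationarity says that
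$$\int\big(\phi(g)g^\dagger-g^\dagger\phi(g)\big)\,dg$$
is symmetric. Put $v=\int\phi(g)g^\dagger dg$. Substituting $g^\dagger$ for $g$ in the second term shows that the displayed matrix equals $v-v^\dagger$. Hence $v$ is symmetric.

Write $\phi(g)=g+h(g)$, where $\sup_g\|h(g)\|\to0$. Then $w=\int h(g)g^\dagger dg=v-I$ is symmetric and tends to zero.

*The commutator bound.* Let $r=\sup_{g\in\Gamma}\|\partial g\|$, so that $\partial h(g)=O(r+\epsilon)$. Invariance of Haar measure and symmetry of $w$ give
$$\int\phi(gf)\phi(f)^\dagger df=g+wg+gw+\int h(gf)h(f)^\dagger df. \tag{18}$$
Apply $\partial$ to both sides. The left side gives $O(\epsilon)$ and the last integral gives $o(r+\epsilon)$, uniformly in $g$. Taking $g=I$ yields $\partial w=O(\epsilon)+o(r)$. For general $g$, (18) then yields $\partial g=O(\epsilon)+o(r)$. Therefore $r=O(\epsilon)$.

*The centre.* Put $R_T=\int gSg^\dagger dg$. This matrix is normalized, commutes with $\mathcal A$, and is within $O(\epsilon)$ of $S$. By Weyl's inequality, all but $q$ singular values of $Z\mapsto[Z,R_T]$ are $\gg\epsilon$. Since $\dim\mathcal A=q$, conditions 1 and 2 hold for large $T$. Conditions 3 and 4 hold on a further subsequence, by compactness. ∎

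## APPENDIX C
## UNIQUENESS IN THE LIMIT PROBLEM: PROOF OF LEMMA 3

Call two separators *distinct* if they do not differ by a relabelling. The group $\Gamma$ of orthogonal matrices in $\mathcal A$ acts by conjugation on $\mathcal Q$, on each $\mathcal N(R_T)$, and on $\mathcal N$. Let $\mathcal N_Q$ be the subspace of $\mathcal N$ commuting with all $Q_i$. Let $\Xi$ be the set of $Y\in\mathcal N$ that commute with two distinct members of $\mathcal Q$.

*Step 1: generic uniqueness.* Among symmetric $X$ commuting with all $E_i$, consider the condition that
$$\{(Z,Z')\in\mathcal D^2:ZX=XZ'\}$$
has its minimal dimension $N$. This space is then spanned by the pairs $(E_i,E_i)$. If $X\succ0$, Lemma 1(i) shows that $E$ is the only exact separator, up to relabelling. The condition is a maximal-rank condition, so it holds on a dense set as soon as it holds once.

Take identity diagonal blocks, which forces $Z'=Z$. For $K\ge3$, take $X^{[1,k]}=\delta I$ for $k\ge2$ and $X^{[2,3]}=\delta J$, with $\delta>0$ small and the remaining upper blocks zero. Here $J$ is the direct sum of Jordan blocks of sizes $m_i$ with different eigenvalues. All blocks of $Z$ must then coincide and commute with $J$ and $J^\dagger$. Thus $Z$ is a combination of the $E_i$. For $K=2$ and $m_i=1$, take $X^{[1,2]}$ diagonal, with different entries in $(0,1)$.

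The same genericity holds with any $Q\in\mathcal Q$ in place of $E$, by orthogonal conjugation in $\mathcal D$.

*Step 2: $\Xi\cap\mathcal N_Q$ has empty interior in $\mathcal N_Q$.* For large $T$, orthogonal projection is a $\Gamma$-equivariant isomorphism from $\mathcal N(R_T)$ to $\mathcal N$. Commuting with $Q$ means being fixed by the reflections $I-2Q_i\in\Gamma$. It therefore suffices to treat $\mathcal N=\mathcal N(R)$ with $R=R_T$.

Consider the map
$$(Z,Y)\mapsto e^ZR^{1/2}(I+Y)R^{1/2}e^{Z^\dagger},$$
where $Z\in\mathcal D$ commutes with $Q$ and $Y\in\mathcal N_Q$. Its derivative at zero is $R^{1/2}(V_R(Z)+Y)R^{1/2}$. Since $V_R$ commutes with $\operatorname{off}_Q$, this derivative maps onto the symmetric matrices commuting with $Q$. So the map is open near zero.

If the cone $\Xi\cap\mathcal N_Q$ had interior points, it would have some arbitrarily near zero. We would obtain an open set of covariances commuting with $Q$, each with two distinct exact separators. This contradicts step 1.

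Any $Y\in\mathcal N_Q\setminus\Xi$ has $Q$ as its unique minimizer. This proves the second claim of the lemma.

*Step 3: ties form a null set.* We use two standard facts.

- A semialgebraic function is $C^2$ off a closed null set, and a semialgebraic set of positive measure has nonempty interior [18].
- A linear action of a compact Lie group has finitely many orbit types, that is, conjugacy classes of stabilizers. The points of each type form a locally closed submanifold [19].

The function $f(Y)=\max_{Q\in\mathcal Q}\frac12\|\Pi_{\mathcal N_Q}Y\|^2$ is semialgebraic. Its maximizers are the minimizers in the lemma. At a point where $f$ is $C^2$, each maximizer $Q$ gives a quadratic function that touches $f$ from below. Hence
$$\nabla f(Y)=\Pi_{\mathcal N_Q}Y,\qquad\nabla^2f(Y)\succeq\Pi_{\mathcal N_Q}. \tag{19}$$
If there are two distinct maximizers, the first identity shows that $\nabla f(Y)\in\Xi$.

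Suppose that ties have positive measure. Then they occur throughout an open set on which $f$ is $C^2$. Membership of $\Xi$ depends only on the orbit type. Shrinking the open set, we may therefore assume that $\nabla f$ maps it into a single $\Gamma$-invariant submanifold $\mathcal M\subset\Xi$.

Fix $Y$ in this set, a maximizer $Q$, and $Y^*=\nabla f(Y)$. The tangent space $\mathcal T$ of $\mathcal M$ at $Y^*$ contains the range of $\nabla^2f(Y)$. By (19), it contains $\mathcal N_Q$.

Near $Y^*$, write $\mathcal M$ as the graph $Y^*+D+h(D)$, with $D\in\mathcal T$ and $h(D)\perp\mathcal T$. The reflections $I-2Q_i$ preserve $\mathcal M$ and fix $Y^*$, so $h$ is equivariant under them. For $D\in\mathcal N_Q$, this gives $h(D)\in\mathcal N_Q\subset\mathcal T$, and so $h(D)=0$. Thus $\Xi$ contains a neighbourhood of $Y^*$ in $\mathcal N_Q$. This contradicts step 2. ∎

## APPENDIX D
## PROOF OF THEOREM 2 AND OF (14)

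By Theorem 1(b), it suffices to evaluate $\Psi$. In the proof of Theorem 2, constants depend only on $N$ and $c$.

*Mean of the criterion.* Subtracting a common vector from all $\mu_i$ does not change the maximizer of (13). Since $\kappa_i\ge-1$, we have $\tau_{ij}=O(d)$, so we may assume $\|\mu_i\|^2=O(d)$. Direct calculation gives
$$\mathbb EF(u)=2N+2\sum_{j,i}\kappa_ju_{ji}^4+\frac1d\sum_i\Big\|\sum_ju_{ji}^2\mu_j\Big\|^2 .$$
The matrix $(u_{ji}^2)$ is doubly stochastic. Therefore
$$\mathbb EF(I)-\mathbb EF(u)=\sum_{j<l}\omega_{jl}\sum_iu_{ji}^2u_{li}^2,\qquad\omega_{jl}=\frac{4(\tau_{jl}+\kappa_{jl}d)}d\asymp1. \tag{20}$$
The right side vanishes only at signed permutations. At $u=e^\Theta$, with $\Theta=(\theta_{jl})$ skew-symmetric, it equals $2\sum_{j<l}\omega_{jl}\theta_{jl}^2+O(\|\Theta\|^3)$. By compactness, it is at least a constant times the squared distance from $u$ to the signed permutations.

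*Fluctuations.* The function $F-\mathbb EF$ is a quartic polynomial in $u$. Its coefficients are combinations of centred products $\langle y_{ij},y_{kl}\rangle/d$, each of variance $O(1/d)$. Let $\eta$ be the norm of the coefficient vector. For Gaussian polynomials of degree at most two, every $L^q$ norm with finite $q$ is at most a constant times the $L^2$ norm [20]. Hence $\mathbb E\eta^q=O(d^{-q/2})$ for $q\le4$.

Apply a signed permutation to the columns of the maximizer so that it is nearest to $I$, and let $\delta$ be its distance from $I$. By (20), $\delta^2\lesssim\eta\delta$, so $\delta\lesssim\eta$. When $\eta$ is below a small constant, the maximizer is $e^\Theta$ with $\|\Theta\|\lesssim\eta$. Stationarity then gives
$$\theta_{jl}=\frac{g_{jl}}{4\omega_{jl}}+O(\eta^2),\qquad g_{jl}=\frac{\partial F(e^\Theta)}{\partial\theta_{jl}}\bigg|_{\Theta=0}=\frac4d\langle y_{jl},y_{ll}-y_{jj}\rangle .$$
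The $g_{jl}$ are centred and mutually uncorrelated. Since $\mathbb E\|y_{ll}-y_{jj}\|^2=4\tau_{jl}+4(1+\kappa_{jl})d$,
$$\operatorname{Var}\frac{g_{jl}}{4\omega_{jl}}=\frac{\tau_{jl}+(1+\kappa_{jl})d}{4(\tau_{jl}+\kappa_{jl}d)^2}\asymp\frac1d. \tag{21}$$

*The loss.* Let $A_j$ be the columns of $A$ that belong to component $j$, and put $\Omega_{jl}=\operatorname{tr}(A_jS_\circ A_l^\dagger)$. Then $\Omega_{jj}=p_j$. Because $A$ has bounded condition number, the eigenvalues of $\Omega$ are of order $p$. For small $\eta$, the labelling chosen above is therefore optimal. With $e_i$ the coordinate vectors of $\mathbb R^N$, the loss is
$$\Big\langle\Omega,\sum_i(u_iu_i^\dagger-e_ie_i^\dagger)^2\Big\rangle=\langle\Omega,\Theta\Theta^\dagger\rangle+\sum_ip_i\|\Theta e_i\|^2+O(p\|\Theta\|^3). \tag{22}$$
For centred, uncorrelated $\theta_{jl}$, the quadratic terms have expectation
$$2\sum_{j<l}(p_j+p_l)\operatorname{Var}\theta_{jl}. \tag{23}$$
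The remainders contribute $O(p\,\mathbb E\eta^3)=O(pd^{-3/2})$. So does the event that $\eta$ is not small, since the loss is always $O(p)$. Substituting (21) in (23) proves (15). ∎

*Proof of (14).* Here $d$ is fixed. For the pair $(j,l)$, write $(Z_{jl},Z_{lj})=\theta(I,-I)+Z'$, with $Z'$ orthogonal to $(I,-I)$. The $(j,l)$ block of $V_S(Z)$ is
$$\theta\,S_j^{-1/2}(S_l-S_j)S_l^{-1/2}+\mathcal L_T(Z')=\epsilon\theta\,(\Delta_l-\Delta_j+o(1))+\mathcal L_T(Z'),$$
where $\mathcal L_T$ is linear.

By the assumption on $S_\circ$, $\mathcal L_T$ converges to an injective map. The range of that map is closed under transposition, and its symmetric part is $V_{S_\circ}(\mathcal D_\circ)$. Under the law in (4), $Z'$ thus has variance $O(1/T)$. A Schur complement gives
$$\operatorname{Var}\theta\to\|\Pi_{\mathcal N(S_\circ)}(\Delta_l-\Delta_j)\|^{-2}=\frac1{4\tau_{jl}}.$$
Different pairs are independent, so (23) gives (14). ∎

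## APPENDIX E
## PROOF OF THEOREM 3

Use as reference the Gaussian model with mixing $A$ and source covariance $R=I_2\otimes S_\circ$. Define $G_T$ by (1) under this model. Let $a_T$ and $b_T$ be the vectors of inner products of the $B_j$ with $((G_T)_{11}-(G_T)_{22})/2$ and $(G_T)_{12}$, respectively.

Under $(\theta,\mu)$, the covariance of $R^{-1/2}A^{-1}x$ is
$$I+\epsilon\begin{pmatrix}\cos2\theta&\sin2\theta\\ \sin2\theta&-\cos2\theta\end{pmatrix}\otimes\sum_j\mu_jB_j.$$
Expanding the Gaussian density, the log-likelihood ratio against the reference is
$$\langle\mu,\ a_T\cos2\theta+b_T\sin2\theta\rangle-\tau/2+o_P(1). \tag{24}$$
Under the reference, $(a_T,b_T)\Rightarrow N(0,I_{2d})$. The models are therefore mutually contiguous.

For an asymptotically decorrelating sequence, Lemma 1(i) shows that $A^{-1}\check PA$ is tight. Its limit laws are supported on the exact separators of $R$, which form $\mathcal Q$. Take a subsequence that attains the lower limit in the theorem and on which this estimator converges jointly with $(a_T,b_T)$.

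By Le Cam's third lemma [21, Theorem 6.6], the limit under each $(\theta,\mu)$ is obtained by reweighting the reference limit with the exponential of the limit of (24). It is thus the law of one randomized rule $\check\theta$, applied to
$$(a,b)\sim N\big((\mu\cos2\theta,\ \mu\sin2\theta),\,I_{2d}\big).$$
As in Sec. V-C, the limiting loss is $p\,(1-|\cos2(\check\theta-\theta)|)$. This is a decreasing function of $\cos4(\check\theta-\theta)$.

Put uniform priors on $\theta$ and on the sphere $\|\mu\|^2=\tau$. Averaging the likelihood over the sphere gives a nondecreasing function of $\|a\cos2\theta+b\sin2\theta\|$. By (16), the posterior density of $\theta$ is a nondecreasing function of $\cos(4\theta-\psi)$. The rearrangement inequality on the circle shows that $\check\theta=\psi/4$ minimizes the posterior loss.

By rotational invariance, this rule has risk $\Psi(\tau)$ at every $(\theta,\mu)$. Every rule therefore has average risk at least $\Psi(\tau)$. The portmanteau theorem and Fatou's lemma transfer this bound to the lower limit of the average MSE, and hence to that of the supremum.

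Finally, Theorem 1(b) and (17) apply to the estimator of Sec. III along every convergent sequence $(\theta_T,\mu_T)$. By compactness, its MSE converges to $\Psi(\tau)$ uniformly in $(\theta,\mu)$. ∎
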